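# AN EMBEDDING THEOREM FOR THE KULLBACK–LEIBLER DIVERGENCE IN THE EXPONENTIAL STATISTICAL MANIFOLD, AND ITS SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

> Let $\mathscr M_\mu$ be the Pistone–Sempi manifold of positive densities on an atomless probability space. Let $\mathscr Q$ be the class of smooth functions whose derivatives of order $n$ are locally bounded by $\exp o(n^2)$; it contains all analytic and Gevrey functions. We prove that (1) every divergence (contrast function) of class $\mathscr Q$ on a compact analytic manifold is exactly the Kullback–Leibler divergence of a smooth submanifold of $\mathscr M_\mu$; (2) on a noncompact analytic manifold, a divergence of class $\mathscr Q$ that stays away from zero at infinity is so realized if and only if it satisfies one explicit growth condition; (3) the Bregman divergence of a smooth potential with positive definite Hessian on a convex open set is so realized if and only if the potential is of class $\mathscr Q$. In particular, there are smooth dually flat manifolds no open piece of which embeds smoothly in any $\mathscr M_\mu$ with its canonical divergence preserved.

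*AMS subject classifications.* 62B11, 53B12, 46E30.
*Key words and phrases.* Exponential statistical manifold, Orlicz spaces, contrast function, dually flat manifold.

**0. Introduction.** Pistone and Sempi (1995) constructed the manifold $\mathscr M_\mu$ as a common ambient space for regular parametric models, including those that lie in no finite-dimensional exponential family. The aim of this paper is to find out which geometries its submanifolds can have.

The Fisher metric and the dual connections of a model are derivatives of one two-point function, its Kullback–Leibler divergence [Eguchi (1983)]. Abstract information geometry therefore starts from an arbitrary divergence $D$ on a manifold, and most often from the Bregman divergence of a convex potential [Amari and Nagaoka (2000)]. We ask when there is a submanifold $\{p_\theta\}$ of $\mathscr M_\mu$ such that

$$E_{p_\theta}\ln(p_\theta/p_{\theta'})=D(\theta,\theta')\qquad\text{for all }\theta,\theta'.$$

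The infinitesimal form of this question is due to Lauritzen (1987). Lê (2005) answered it by realizing every metric and symmetric cubic tensor on a compact manifold by a model on a finite sample space; see also Ay, Jost, Lê and Schwachhöfer (2017) and, for abstract flat targets, Marugame (2021). Matumoto (1993) had shown that every such pair of tensors comes from some divergence. These results concern only the derivatives of $D$ up to order three on the diagonal. As for $D$ itself, Banerjee, Merugu, Dhillon and Ghosh (2005) identified the Bregman divergences of regular exponential families, whose potentials are special analytic functions. Nagaoka (2016) studied the models on which relative entropy is a Bregman divergence. We know of no earlier solution of the realization problem in $\mathscr M_\mu$ for general divergences.

The answer depends on a degree of smoothness that lies strictly between $C^\infty$ and the Gevrey classes. Suppose that $\mu$ is atomless and that the $n$th derivatives of $D$ are locally at most $\exp o(n^2)$. Then $D$ is always realized on a compact analytic manifold. On a noncompact one, for divergences that stay away from zero at infinity, there is exactly one further condition (Theorem 3.2). The rate $\exp o(n^2)$ cannot be relaxed: for Bregman divergences on convex open sets it is necessary as well as sufficient (Theorem 5.1).

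The existence proof borrows from Nash (1956) the plan of approximating first and then absorbing the error in a small reserve. The absorption is done by a cascade that halves frequencies, and the price of the cascade is what produces the exponent $n^2$. The converse rests on an information inequality of Gårding type, which shows that this price cannot be avoided.

## 1. Smooth models and divergences.

1.1. *The exponential manifold and contents of the paper.* Let $(\Omega,\mathscr B,\mu)$ be a probability space and $\mathscr M_\mu$ the set of its strictly positive densities. Put $K(g,f)=E_g\ln(g/f)$. For $f\in\mathscr M_\mu$, let $L^\phi(f)$ be the Orlicz space of $\phi=\cosh-1$ with respect to $f\cdot\mu$, with Luxemburg norm $\|\cdot\|_f$. Let $\mathscr V_f$ be the open unit ball of its centered elements.

We use two results of Pistone and Sempi (1995, Proposition 2.5 and Theorem 3.6). The functional $\Psi_f(u)=\ln E_fe^u$ is $C^\infty$ on $\mathscr V_f$. The maps $u\mapsto e^{u-\Psi_f(u)}f$, $u\in\mathscr V_f$, are the inverses of the charts $s_f$ of a $C^\infty$ atlas on $\mathscr M_\mu$.

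From $E_f\exp(|u|/\|u\|_f)\le4$ and the Gibbs variational inequality we have

$$E_f|u|^n\le4\,n!\,\|u\|_f^n,\qquad E_g|u|\le\|u\|_f\,\big(K(g,f)+\ln4\big).\tag{1}$$

Throughout, $\Theta$ is a finite-dimensional, second countable, real-analytic manifold. A *ball* is a closed ball in an analytic chart. A *smooth model* is a $C^\infty$ map $\theta\mapsto p_\theta$ from $\Theta$ to $\mathscr M_\mu$. It *realizes* a function $D$ if $K(p_\theta,p_{\theta'})=D(\theta,\theta')$ identically.

Section 2 solves the realization problem on a torus, and Section 3 passes to $\Theta$. Section 4 contains the information inequality. Section 5 treats dually flat manifolds.

PROPOSITION 1.1. *Let $p_\theta\in\mathscr M_\mu$, with $\ln p_\theta(\omega)$ smooth in $\theta$ for every $\omega$. Suppose that each $\theta_0$ is interior to a ball $V$ such that, for every $n$,*

$$X_{V,n}=\max_{1\le|\gamma|\le n}\ \sup_{\theta\in V}|\partial^\gamma\ln p_\theta|\in L^\phi(p_{\theta_0}).\tag{2}$$

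*Then $p$ is a smooth model.*

PROOF. Put $f=p_{\theta_0}$ and $\ell_\theta=\ln(p_\theta/f)$. The first-order Taylor remainder of $\partial^\gamma\ell_\theta$ for an increment $v$ is bounded pointwise by a constant times $|v|^2X_{V,|\gamma|+2}$. Hence $\theta\mapsto\ell_\theta$ is $C^\infty$ into $L^\phi(f)$. Near $\theta_0$ the smooth function $\ell_\theta-E_f\ell_\theta$ lies in $\mathscr V_f$ and equals $s_f(p_\theta)$. □

1.2. *Divergences.*

DEFINITION 1.2. A *divergence* is a smooth function $D\colon\Theta\times\Theta\to[0,\infty[$ with the following properties:

(a) $D$ vanishes exactly on the diagonal.

(b) The Hessian of $D(\theta,\cdot)$ at $\theta$ is positive definite.

(c) For each compact $S$ there are a compact $S'$ and $c>0$ such that $D(\theta,\theta')\ge c$ and $D(\theta',\theta)\ge c$ whenever $\theta\in S$ and $\theta'\notin S'$.

We call $D$ *moderate* if, for every ball $V$ and every multi-index $\gamma$,

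$$\sup_{\theta\in\Theta,\ \theta'\in V}\frac{|\partial^\gamma_{\theta'}D(\theta,\theta')|}{1+D(\theta,\theta')}<\infty.\tag{3}$$

When $\Theta$ is compact, (c) and (3) hold automatically.

PROPOSITION 1.3. *If a smooth model $p$ realizes a divergence $D$, then $D$ is moderate and $p$ is an embedding onto a submanifold of $\mathscr M_\mu$.*

PROOF. Fix $\theta_0$ and put $f=p_{\theta_0}$. For $\theta'$ near $\theta_0$, let $u_{\theta'}=s_f(p_{\theta'})$ and $\ell_{\theta'}=u_{\theta'}-\Psi_f(u_{\theta'})$. We may assume $\|\ell_{\theta'}\|_f\le1/2$. We have

$$D(\theta,\theta')=D(\theta,\theta_0)-E_{p_\theta}\ell_{\theta'}.$$

By (1), $E_{p_\theta}$ is a functional on $L^\phi(f)$ of norm at most $D(\theta,\theta_0)+\ln4$. Therefore $1+D(\theta,\theta')\ge(1+D(\theta,\theta_0))/4$ and, for $\gamma\ne0$,

$$|\partial^\gamma_{\theta'}D(\theta,\theta')|\le\|\partial^\gamma\ell_{\theta'}\|_f\,\big(D(\theta,\theta_0)+\ln4\big).$$

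A finite covering of $V$ gives (3).

Next, $D(\theta_0,\theta')=\Psi_f(u_{\theta'})$, and $\Psi_f(u)=O(\|u\|_f^2)$ at $0$. By (b), $du$ is injective at $\theta_0$; its range is finite-dimensional and so splits. If $p_{\theta_n}\to f$, then $D(\theta_0,\theta_n)\to0$, and (a) and (c) give $\theta_n\to\theta_0$. □

1.3. *The class $\mathscr Q$.*

DEFINITION 1.4. A smooth function $F$ is of class $\mathscr Q$ if, on each compact set and for each $\varepsilon>0$, there is a constant $C$ such that $|\partial^\gamma F|\le Ce^{\varepsilon|\gamma|^2}$ for all $\gamma$.

This is the Beurling class of the weight $(\ln t)^2$ in the sense of Braun, Meise and Taylor (1990). Factors $\exp O(n\ln n)$ are harmless in the definition. Thus $\mathscr Q$ contains the analytic and Gevrey functions, and hence cutoff functions and partitions of unity. By Faà di Bruno's formula it is closed under composition, and so it makes sense on analytic manifolds.

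Let $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. For $k\in\mathbb Z^m$, put $|k|=\sum|k_i|$, and let $j(k)$ be the least integer $j\ge0$ with $|k|\le2^j$. A smooth function on $\mathbb T^m$ is of class $\mathscr Q$ if and only if all the norms

$$|F|_N=\sum_k|\hat F(k)|\,2^{Nj(k)^2},\qquad N=1,2,\dots,\tag{4}$$

are finite. In one direction, use $|\hat F(k)|\le C(m/|k|)^ne^{\varepsilon n^2}$ with $n$ close to $(\ln|k|)/2\varepsilon$. In the other, use $jn\le Nj^2+n^2/N$. The norms (4) make $\mathscr Q(\mathbb T^m)$ a Fréchet space. Multiplication and automorphisms of the torus act continuously on it.

LEMMA 1.5. *Every $F\in\mathscr Q(\mathbb T^d\times\mathbb T^d)$ is a limit in this space of finite sums $\sum_va_v(y)F(v,y')$, where $v\in\mathbb T^d$ and the $a_v$ are nonnegative trigonometric polynomials.*

PROOF. The Fejér means of $F$ in the first variable converge in each norm (4), by dominated convergence. Each mean is the integral over $v$ of a continuous $\mathscr Q$-valued function, and so is a limit of Riemann sums. □

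## 2. Exact realization on a torus.

2.1. *Blocks.* A *block* on a manifold consists of a σ-finite standard Borel measure space $(Z,\nu)$ and strictly positive measurable functions $q_\theta$ on $Z$. We require that $q_\theta(z)$ be smooth in $\theta$, and that $\int q_\theta\,d\nu$ be finite and independent of $\theta$. This integral is the *mass* of the block. Its *contrast* is

$$\int q_\theta\ln\frac{q_\theta}{q_{\theta'}}\,d\nu=\int\Big(q_\theta\ln\frac{q_\theta}{q_{\theta'}}-q_\theta+q_{\theta'}\Big)d\nu .$$

The last integrand is nonnegative. Hence masses and contrasts add under countable disjoint unions of finite total mass. Blocks can also be multiplied by positive constants and pulled back by smooth maps.

In this section the manifold is $\mathbb T^d$, with points $y,y'$, and $h=y'-y$. Let $u_1,\dots,u_d$ be the standard basis of $\mathbb Z^d$, and put

$$e_k=e^{ik\cdot h},\qquad C_k=1-\cos(k\cdot h),\qquad B=C_{u_1}+\dots+C_{u_d}.$$

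Let $\mathscr N$ be the space of real $F\in\mathscr Q(\mathbb T^d\times\mathbb T^d)$ that vanish on the diagonal together with their first derivatives. We compute the norms (4) in the coordinates $(y,h)$.

The Fourier coefficients $c_{s,l}$ of $F\in\mathscr N$ satisfy $\sum_lc_{s,l}=0$ and $\sum_ll\,c_{s,l}=0$ for each $s$. Therefore

$$F=\sum_{s,l}\operatorname{Re}\big(c_{s,l}\,e^{is\cdot y}E_l\big),\qquad E_l=e_l-1-\sum_{r=1}^dl_r(e_{u_r}-1),\tag{5}$$

and the series converges in $\mathscr N$. We have $E_0=0$ and $E_{m+u_r}-E_m=(1-e_m)(1-e_{u_r})$. Walking from $0$ to $l$ by unit steps, we find that

$$E_l\text{ is a sum of }|l|\text{ terms }\pm(1-e_m)(1-e_{u_r}),\text{ with }|m|,\ |m+u_r|\le|l|.\tag{6}$$

2.2. *Absorption of small errors.* The next proposition realizes every small element of $\mathscr N$, whatever its sign, at the price of a small multiple of $B$. We write $\|\ell\|_{C^n}=\max_{|\gamma|\le n}\sup|\partial^\gamma\ell|$.

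PROPOSITION 2.1. *Given an integer $n$ and $\eta>0$, there is an open neighborhood $\mathscr O$ of $0$ in $\mathscr N$ with the following property. For each $F\in\mathscr O$, the function $F+\eta B$ is the contrast of a block $q_y(z)=e^{\ell_z(y)}$ of mass at most $4d\eta$, such that*

$$\sup_z\|\ell_z\|_{C^n}\le3,\qquad\sup_z\|\ell_z\|_{C^r}<\infty\quad\text{for every }r.\tag{7}$$

PROOF. The letters $c,c_1,c_2$ denote absolute constants. We may increase $n$.

*Step 1: waves.* Let $\sigma$ be a complex measure on a space that parametrizes functions $\ell$ on $\mathbb T^d$. Put

$$M[\sigma](y)=\int e^{\ell(y)}d\sigma,\qquad\Delta[\sigma](y,y')=\int e^{\ell(y)}\big(\ell(y)-\ell(y')\big)d\sigma .$$

A positive $\sigma$ with constant $M[\sigma]$ is a block with contrast $\Delta[\sigma]$. Let $\sigma*\tau$ denote the product measure, parametrizing the sums of the two functions. Then

$$M[\sigma*\tau]=M[\sigma]M[\tau],\qquad\Delta[\sigma*\tau]=\Delta[\sigma]M[\tau]+M[\sigma]\Delta[\tau].\tag{8}$$

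A *wave* is a function $\alpha\cos(k\cdot y+t)$, with amplitude $0<\alpha\le1$, frequency $k$ and phase $t\in\mathbb T$. Let $I_r=I_r(\alpha)$ be the modified Bessel functions, so that $e^{\alpha\cos t}=\sum_{r\in\mathbb Z}I_{|r|}e^{irt}$ and $I_0-I_2=2I_1/\alpha$. Integration over the phase gives

$$\begin{aligned}dt/2\pi:&\qquad M=I_0,&&\Delta=\alpha I_1C_k,\\ e^{-it}dt/2\pi:&\qquad M=I_1e^{ik\cdot y},&&\Delta=I_1e^{ik\cdot y}\big[1-e_k+\beta(\alpha)C_k\big],\end{aligned}$$

where $\beta=\alpha I_2/I_1$. The power series give $1\le I_0<3/2$, $\alpha/2\le I_1\le\alpha$ and $I_2(\alpha/2)\le I_2(\alpha)/4$. In particular, each $C_{u_r}$ is the contrast of a block of mass at most $3$, made of waves of amplitude $1$.

The same bounds give $\beta(\alpha/2)\le\beta(\alpha)/2$. So there are $w_1\in[-1,0]$ and $w_2\in[1,2]$ with

$$w_1+w_2=1,\qquad w_1\beta(\alpha)+w_2\beta(\alpha/2)=0.$$

Let $\sigma_k^\alpha$ be the measure that equals $w_re^{-it}dt/\big(2\pi I_1(\alpha/r)\big)$ on the waves of frequency $k$ and amplitude $\alpha/r$, for $r=1,2$. Then

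$$M[\sigma_k^\alpha]=e^{ik\cdot y},\qquad\Delta[\sigma_k^\alpha]=e^{ik\cdot y}(1-e_k).\tag{9}$$

Its total variation measure satisfies

$$M[\,|\sigma_k^\alpha|\,]=\text{const}\in[2/\alpha,\,20/\alpha],\qquad\Delta[\,|\sigma_k^\alpha|\,]=\kappa C_k,\quad\kappa\in[\alpha/2,\,2\alpha].\tag{10}$$

*Step 2: costs.* Fix integers $n\le n_0\le n_1\le\cdots$ tending to infinity, and put $\alpha_j=2^{-jn_j}$. Call a block *admissible* if each $\ell_z$ is a sum of at most three waves, and a wave of frequency $k$ always has amplitude at most $\alpha_{j(k)}$. Admissible blocks satisfy (7).

Say that $F$ *costs at most* $w$ if $F+wB$ is the contrast of an admissible block of mass at most $4dw$. Costs are positively homogeneous and countably subadditive. Since $B$ is an admissible contrast of mass at most $3d$, we also have:

- a cost can always be increased;
- an admissible contrast of mass at most $w$ costs at most $w$;
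- $-C_k$ costs at most $1$ when $|k|\le1$.

*Step 3: the cascade.* Let $j(k)=j\ge1$. Write $k=l+m$ with $|l|,|m|\le2^{j-1}$. Put $\alpha=\alpha_j$, $\alpha'=\alpha^2/1600$ and

$$\tau=\sigma_l^\alpha*\sigma_m^\alpha*\sigma_{-k}^{\alpha'}.$$

By (8) and (9), $M[\tau]=1$ and $\operatorname{Re}\Delta[\tau]=C_l+C_m+C_k$. By (8) and (10), the positive measure $|\tau|-\operatorname{Re}\tau$ is an admissible block of mass at most $c\alpha^{-4}$. Its contrast is

$$(\kappa_l-1)C_l+(\kappa_m-1)C_m-(1-\kappa_k)C_k,$$

where $1\le\kappa_l,\kappa_m\le c\alpha^{-2}$ and $0\le\kappa_k\le2\alpha'(20/\alpha)^2=1/2$.

Suppose that $-C_l$ and $-C_m$ cost at most $W\ge1$. Solving the last expression for $-C_k$ shows that $-C_k$ costs at most $c_1\alpha_j^{-4}W$, with $c_1\ge1$. Take $2^n\ge c_1$. By induction, whenever $|k|\le2^j$, the function $-C_k$ costs at most

$$\prod_{r=1}^jc_1\alpha_r^{-4}\le2^{5n_jj^2}.\tag{11}$$

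*Step 4: a general term.* Let $l$, $m$, $l+m$ and $k=s-l-m$ have norm at most $2^j$. Put $\alpha=\alpha_j$. On a disjoint union, consider

$$\tau=\sigma_l^\alpha*\sigma_m^\alpha*\sigma_k^\alpha-\sigma_{l+m}^\alpha*\sigma_k^\alpha .$$

By (8) and (9), $M[\tau]=0$ and $\Delta[\tau]=e^{is\cdot y}(1-e_l)(1-e_m)$.

For $\zeta\in\mathbb C$, the measure $|\zeta||\tau|+\operatorname{Re}(\zeta\tau)$ is an admissible block of mass at most $c|\zeta|\alpha^{-3}$. Its contrast is $\operatorname{Re}(\zeta\Delta[\tau])$ plus a nonnegative combination of $C_l,C_m,C_{l+m},C_k$, with coefficients at most $c|\zeta|\alpha^{-1}$. By (11), $\operatorname{Re}(\zeta\Delta[\tau])$ costs at most a constant times $|\zeta|\,2^{8n_jj^2}$.

It now follows from (5) and (6) that $F\in\mathscr N$ costs at most

$$c_2\sum_{s,l}|c_{s,l}|\,2^{9n_jj^2},\qquad j=j\big((s,l)\big),\tag{12}$$

provided that this sum is finite.

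Let $\mathscr O=\{F:c_2|F|_{9n}<\eta\}$, and let $F\in\mathscr O$. All the norms $|F|_N$ are finite. We can therefore let $n_j$ start at $n$ and tend to infinity so slowly that (12) is still less than $\eta$. □

2.3. *Gaussian blocks.* Let $a,b,x\in\mathscr Q(\mathbb T^d)$ be real, with $a,b>0$. Put $A=1+\max a$, and let $\varepsilon>0$. The associated *Gaussian block* lives on the real line together with one extra point. On the line,

$$q_y(z)=\varepsilon a(y)\sqrt{\frac{b(y)}{2\pi}}\,\exp\Big\{-\frac{b(y)}2\Big(z-\sqrt{2/\varepsilon}\;x(y)\Big)^2\Big\},\tag{13}$$

and at the extra point $q_y=\varepsilon(A-a(y))$. The mass is $\varepsilon A$. The formula for the Kullback–Leibler divergence of two normal laws shows that the contrast is

$$a(y)\,b(y')\,\big(x(y)-x(y')\big)^2+\varepsilon H(y,y'),\tag{14}$$

where $H\in\mathscr N$ depends on $a$ and $b$, but not on $\varepsilon$. Let $\mathscr G$ be the cone of finite sums of functions $a(y)b(y')(x(y)-x(y'))^2$ of this kind.

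PROPOSITION 2.2. *Every nonnegative $F\in\mathscr N$ lies in the closure of $\mathscr G$.*

PROOF. Elements $G$ of $\mathscr N$ satisfy $|G|\le\text{const}\cdot\|G\|_{C^2}B$. After adding a small multiple of $B$ and truncating (5), we may thus assume that $F$ is a trigonometric polynomial and that $F\ge\delta B$ for some $\delta>0$.

Put $x(y)=(\cos y_r,\sin y_r)_{r\le d}\in\mathbb R^{2d}$ and $\xi=x(y)-x(y')$, so that $|\xi|^2=2B$. Each $1-e_m$ belongs to the ideal generated by the components of $\xi$. By (5) and (6), $F=\xi^TR\,\xi$ for some real symmetric matrix $R$ of trigonometric polynomials.

We now modify $R$ to make it positive definite. Let $\nu_r$ be the vector obtained from $x(y)+x(y')$ by keeping the $r$th pair of components and setting the others to zero. Then $\nu_r\cdot\xi=0$. The matrix

$$R_0=|\xi|^2I-\xi\xi^T+\sum_r\nu_r\nu_r^T$$

is positive semidefinite, and $\xi^TR_0\xi=0$. Off the diagonal its kernel is $\mathbb R\xi$. On the diagonal its kernel is the tangent space of $x(\mathbb T^d)$. In both cases $R$ is positive definite on the kernel, because $F\ge\delta|\xi|^2/2$. By compactness (Finsler's argument), $R+\lambda R_0$ is positive definite everywhere for large $\lambda$. We replace $R$ by this matrix.

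Lemma 1.5, applied in each variable, makes $R$ a limit of finite sums $\sum a_v(y)b_{v'}(y')R(v,v')$, with $a_v,b_{v'}\ge0$. Adding small constants makes $a_v$ and $b_{v'}$ strictly positive. Finally, each $R(v,v')$ is a finite sum of matrices $ww^T$, and $\xi^Tww^T\xi=(w\cdot x(y)-w\cdot x(y'))^2$. □

## 3. The embedding theorem.

3.1. *Transfer to a torus.* By Grauert (1958), $\Theta$ is a closed analytic submanifold of some $\mathbb R^{d-1}$. Let $\pi$ be the analytic nearest-point retraction of a tubular neighborhood $\mathscr U$ onto $\Theta$. Regard $]-1,1[^d$ as a subset of $\mathbb T^d$. On the open set

$$\mathscr W=\{(u,t)\in\,]-1,1[^d:\ t>0,\ u/t\in\mathscr U\},$$

put $\bar\pi(u,t)=\pi(u/t)$.

Let $S\subset\Theta$ be compact. Choose a compactly supported $\chi\ge0$ of class $\mathscr Q$, equal to $1$ on $S$, and put

$$\iota(\theta)=c\,\big(\chi(\theta)\theta,\ \chi(\theta)\big),$$

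with $c>0$ so small that $\iota$ takes values in $]-1,1[^d$. Choose $\kappa\ge0$ of class $\mathscr Q$, compactly supported in $\mathscr W$ and equal to $1$ on $\iota(S)$. For $F\in\mathscr Q(\Theta\times\Theta)$ supported in $S\times S$, define

$$\tilde F(y,y')=\kappa(y)\kappa(y')F(\bar\pi y,\bar\pi y'),\tag{15}$$

extended by zero outside $\mathscr W\times\mathscr W$.

PROPOSITION 3.1. (a) *We have $\tilde F(\iota\theta,\iota\theta')=F(\theta,\theta')$. If $F$ is nonnegative and vanishes on the diagonal, then $\tilde F$ is a nonnegative element of $\mathscr N$.*

(b) *If $D$ is a divergence, then $B(\iota\theta,\iota\theta')/D(\theta,\theta')$ is bounded off the diagonal.*

PROOF. (a) If $\chi(\theta)>0$, then $\bar\pi\iota\theta=\theta$. If $\chi(\theta)=0$, then $\iota\theta\notin\mathscr W$ and $\theta\notin S$. The identity follows. A smooth nonnegative function vanishes to second order at its zeros, which gives the second assertion.

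(b) The numerator is bounded, and it vanishes unless one of the two points lies in the compact support of $\chi$. For such pairs, use Definition 1.2(b) near the diagonal, and Definition 1.2(a) and (c) away from it. □

3.2. *Main result.*

THEOREM 3.2. *Let $\mu$ be atomless, and let $D$ be a divergence of class $\mathscr Q$ on $\Theta$. There is a smooth embedding $p\colon\Theta\to\mathscr M_\mu$ such that*

$$K(p_\theta,p_{\theta'})=D(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta$$

*if and only if $D$ is moderate. In particular, such an embedding always exists when $\Theta$ is compact. Its value at one point may be prescribed arbitrarily.*

PROOF. By Proposition 1.3, it is enough to construct a smooth model that realizes a given moderate $D$. Fix balls $V_1,V_2,\dots$ whose interiors cover $\Theta$.

*Step 1: near and far pieces.* Put $r(\theta)=|\theta|^2$, which is a proper analytic function. Let $\rho_k$, $k\ge0$, be a partition of unity of class $\mathscr Q$, with $\rho_k$ supported in $\{|r-k|\le1\}$. Put $\Theta_k=\{r\le k-4\}$.

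Consider the products $\rho_l(\theta)\rho_m(\theta')$ with $\max(l,m)=k$. The sum of those with $|l-m|\le2$ is the *near piece* $P_{2k+1}$. The sum of the others is the *far piece* $P_{2k+2}$. Thus $\sum_iP_i=1$. Below, $k$ always denotes the level of the piece $P_i$.

For each $i$, make the choices of Section 3.1 and call the resulting map $\iota_i$. For a far piece take $S=\{r\le k+1\}$. For a near piece take $S=\{k-3\le r\le k+1\}$, and let $\chi$ vanish on $\Theta_k$, so that $\iota_i$ is constant on $\Theta_k$. Put $B_i(\theta,\theta')=B(\iota_i\theta,\iota_i\theta')$.

*Step 2: the reserve.* Let $A_i\ge0$ bound the derivatives of orders $1,\dots,i$ of $\ell\circ\iota_i$ on $V_1,\dots,V_i$, for all $\ell$ with $\|\ell\|_{C^i}\le3$. Using Proposition 3.1(b), choose $\eta_i>0$ so small that

$$\eta_iB_i\le2^{-i-1}D,\qquad4d\,\eta_i\,e^{A_i}\le2^{-i-2}.\tag{16}$$

We also require, for $m,m'\le i$, that

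- $\eta_i|\partial^\gamma B_i|\le2^{-i}e^{|\gamma|^2/i}$ on $V_m\times V_{m'}$, for all $\gamma$;
- $\eta_i|\partial_{\theta'}^\gamma B_i|\le2^{-i}$ on $\Theta\times V_m$, for $|\gamma|\le i$.

Then $D_*=D-\sum_i\eta_iB_i$ is of class $\mathscr Q$, satisfies $D/2\le D_*\le D$, and satisfies (3). Let $\tilde F_i\in\mathscr N$ be the transfer (15) of $P_iD_*$.

*Step 3: realization of each piece.* Let $\mathscr O_i$ be given by Proposition 2.1 for $n=i$ and $\eta=\eta_i$. We choose $G_i\in\mathscr G$ such that $\tilde F_i-G_i\in\mathscr O_i$. For a near piece, we simply apply Proposition 2.2.

For a far piece we need a special form of $G_i$. Take $x_0\in\mathscr Q(\Theta)$, equal to $0$ where $r\le k-2$ and to $1$ where $r\ge k-1$. Put $x=\kappa_1\cdot(x_0\circ\bar\pi)$, where $\kappa_1$ is a cutoff of class $\mathscr Q$, compactly supported in $\mathscr W$ and equal to $1$ on the support of $\kappa$. Then

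$$\tilde F_i(y,y')=\tilde F_i(y,y')\big(x(y)-x(y')\big)^2 .$$

By Lemma 1.5, we can take for $G_i$ a finite sum of terms $a(y)b(y')(x(y)-x(y'))^2$, with this $x$ and with $b=\tilde F_i(v,\cdot)+\delta$, $\delta>0$. For $\theta'\in\Theta_k$ we have $P_i(\zeta,\theta')=\rho_k(\zeta)$. Hence, on $\Theta_k$,

$$x\circ\iota_i=0,\qquad b\circ\iota_i=c\,D_*(\zeta,\cdot)+\delta,\tag{17}$$

where $c\ge0$ is a constant and $\zeta$ is a point with $r(\zeta)\ge k-1$; the first summand is absent if $c=0$.

In both cases, form the Gaussian blocks (13) of the summands of $G_i$, with a common $\varepsilon$. By (14), their total contrast is $G_i+\varepsilon H_i$, with $H_i\in\mathscr N$. Let $A_i'\ge0$ bound the derivatives of orders $1,\dots,i$, on $V_1,\dots,V_i$, of the pullbacks by $\iota_i$ of the finitely many functions $\ln a$, $\ln(A-a)$ and $\ln b$. Neither $H_i$ nor $A_i'$ depends on $\varepsilon$. Choose $\varepsilon$ so small that

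$$\tilde F_i-G_i-\varepsilon H_i\in\mathscr O_i,\qquad(\text{total Gaussian mass})\cdot e^{A_i'}\le2^{-i-2}.\tag{18}$$

Proposition 2.1 now gives a block of waves with contrast $\tilde F_i-G_i-\varepsilon H_i+\eta_iB$. Join it to the Gaussian blocks and pull back by $\iota_i$. We obtain a block on $\Theta$ with contrast exactly $P_iD_*+\eta_iB_i$.

The union of these blocks has contrast $D_*+\sum\eta_iB_i=D$. By (16) and (18), its mass is at most $1/2$. Add one point that carries the remaining mass. The result is a family of probability densities $q_\theta$ on a standard Borel space $(Z,\nu)$, with Kullback–Leibler divergence $D$.

*Step 4: smoothness.* Fix $V=V_m$, $\theta_0\in V$ and $n$. Let $X=X_{V,n}$ be defined as in (2), from $q$. We must show that $\int e^{tX}q_{\theta_0}d\nu<\infty$ for some $t>0$.

On each block of waves $X$ is bounded, by (7). On each Gaussian block it is at most a constant times $1+z^2$. So any finite number of pieces contributes a finite amount when $t$ is small. We may therefore assume that $i\ge m$, $i\ge n$ and $V\subset\Theta_k$.

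By (16), the waves of the $i$th piece contribute at most $2^{-i-2}$ when $t\le1$. On the Gaussian blocks of a near piece $X=0$, because $\iota_i$ is constant on $V$.

It remains to treat the Gaussian blocks of the far pieces. By (3), the function $\ln(1+D(\zeta,\cdot))$ is Lipschitz on $V$, uniformly in $\zeta$. By Definition 1.2(c), $D(\zeta,\theta_0)$ is bounded below when $r(\zeta)$ is large. These two facts, together with (3) for $D_*$, give

$$\sup_{\theta'\in V}|\partial^\gamma_{\theta'}D_*(\zeta,\theta')|\le C\,D_*(\zeta,\theta_0),\qquad1\le|\gamma|\le n,$$

for all large $r(\zeta)$, with $C$ independent of $\zeta$. By (13) and (17), for all large $i$,

$$X\le2A_i'+C\,b(\iota_i\theta_0)\,z^2$$

on the line, and $X\le A_i'$ at the extra point. Under the normalized density (13) at $\theta_0$, the variable $b(\iota_i\theta_0)z^2$ has the $\chi^2_1$ law. For $t\le\min(1/2,\,1/(4C))$, condition (18) therefore bounds the contribution by $\sqrt2\cdot2^{-i-2}$. The sum over $i$ converges.

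*Step 5: transport to $\Omega$.* Let $\theta_*\in\Theta$ and $f\in\mathscr M_\mu$ be given. As $f\cdot\mu$ is atomless, some measurable map $T\colon\Omega\to Z$ carries it to $q_{\theta_*}\cdot\nu$. Put $p_\theta=f\cdot(q_\theta/q_{\theta_*})\circ T$. This preserves the Kullback–Leibler divergences and the laws of the variables (2). By Proposition 1.1, $p$ is a smooth model, and $p_{\theta_*}=f$. □

EXAMPLE 3.3. On $\mathbb R$, the divergence $\cosh(\theta-\theta')-1$ is realized. The divergence $\exp\{(\theta-\theta')^2\}-1$, which is the $\chi^2$-divergence of the normal location family, is analytic but not moderate. It is realized by no smooth model.

The unbounded elements of the Orlicz space are essential in Theorem 3.2. Bounded log-likelihood ratios would make $D(\cdot,\theta_1)-D(\cdot,\theta_2)$ bounded, and this fails already for $(\theta-\theta')^2$.

## 4. An information inequality of higher order.

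4.1. *The derivatives of an exponential.* For a smooth function $g$ of one variable, put

$$R_n[g]=e^{-g}(e^g)^{(n)}-g^{(n)}.$$

By Faà di Bruno's formula, $R_n[g]$ is the sum of the products $g^{(j_1)}\cdots g^{(j_r)}$ over all set partitions of $\{1,\dots,n\}$ into $r\ge2$ parts, of sizes $j_1,\dots,j_r$. We first need an interpolation estimate of the type of Gorny (1939). Norms in this subsection are taken on $[0,1]$.

LEMMA 4.1. *Let $1\le m\le n$ and $\lambda\ge4n$. If $\|G\|_\infty\le1$ and $\|G^{(m)}\|_2\le\lambda^m$, then*

$$\|G^{(i)}\|_\infty\le\min\{40^n,(3n)^{m-i}\}\,\lambda^{i+1/2},\qquad0\le i<m.$$

PROOF. Fix $x$ and an interval $J\subset[0,1]$ of length $h=m/\lambda$ that contains it. Let $P$ be the Taylor polynomial of $G$ at $x$, of degree $m-1$. On $J$,

$$|P|\le1+\frac{h^{m-1/2}\lambda^m}{(m-1)!}\le(2e)^m\lambda^{1/2}.$$

Bernstein's inequality bounds a polynomial of degree less than $m$ at $z\in\mathbb C$ by $(|z|+\sqrt{|z|^2+1})^m$ times its maximum on $[-1,1]$. Hence $|P|\le7^m\max_J|P|$ on the disc of radius $h$ about $x$. Cauchy's estimate gives

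$$|G^{(i)}(x)|=|P^{(i)}(x)|\le i!\,h^{-i}(14e)^m\lambda^{1/2}\le40^n\lambda^{i+1/2}.$$

For the other bound, take the $i$th difference quotient of $G$ at $x$ with step $\pm2/\lambda$, choosing the sign so as to stay in $[0,1]$. It is at most $\lambda^i$ in absolute value, and it equals $G^{(i)}$ at a point within $2n/\lambda$ of $x$. Therefore

$$\|G^{(m-1)}\|_\infty\le\lambda^{m-1}+(2n/\lambda)^{1/2}\lambda^m,\qquad\|G^{(i)}\|_\infty\le\lambda^i+(2n/\lambda)\|G^{(i+1)}\|_\infty .$$

Downward induction on $i$ finishes the proof. □

PROPOSITION 4.2. *For every $\varepsilon>0$ there are $N$ and $n_0$ with the following property. If $g\in C^\infty[0,1]$ and $|g^{(j)}|\le1$ for $1\le j\le N$, then*

$$\|R_n[g]\|_\infty\le\tfrac14\big(\|g^{(n)}\|_2+e^{\varepsilon n^2}\big)\qquad\text{for }n\ge n_0.$$

PROOF. Put $c=\sup_{r\ge1}re^{-\varepsilon(r-1)/2}$, and choose $N\ge2$ with $e^{\varepsilon(N-2)/4}\ge80c$. For $n>2N$, define $\lambda$ by

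$$\lambda^{n-N}=\|g^{(n)}\|_2+e^{\varepsilon n^2}.$$

Then $\lambda\ge e^{\varepsilon n}$. For large $n$, Lemma 4.1 applies to $G=g^{(N)}$ and gives

$$\|g^{(j)}\|_\infty\le\min\{40^n,(3n)^{n-j}\}\,\lambda^{j-N+1/2},\qquad N\le j<n.\tag{19}$$

We sort the partitions by the size $j$ of a largest part. We show that each class contributes $o(\lambda^{n-N})$, uniformly in $g$.

(a) If $j\le N$, each product is at most $1$. There are at most $n^n=o(e^{\varepsilon n^2})$ partitions.

(b) If $n-N\le j<n$, all the other factors are at most $1$. By (19), each product is at most $(3n)^N\lambda^{n-N-1/2}$. There are $O(n^N)$ such partitions, while $\lambda^{1/2}\ge e^{\varepsilon n/2}$.

(c) Let $N<j<n-N$. Since $40^n\le\lambda^{(N-1)/2}$, any other part, of size $j'$, gives a factor of at most $\lambda^{j'-\min(j',N/2)}$. There are $r-1$ other parts, and their sizes add up to more than $N$. So the sum of the numbers $\min(j',N/2)$ is at least $\max(r-1,N/2)$, hence at least $(r-1)/2+N/4$. There are at most $r^n$ partitions with $r$ parts. The total is therefore at most

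$$\lambda^{n-N}\,40^n\lambda^{-(N-2)/4}\sum_{r\le n}r^n\lambda^{-(r-1)/2}\le\lambda^{n-N}\,40^n(80c)^{-n}\,nc^n=n2^{-n}\lambda^{n-N}.\qquad\square$$

4.2. *The inequality.* Let $p$ be a smooth model on an open subset of a Euclidean space; here $\mu$ is arbitrary. Along a segment parametrized by arc length, write $p_t$ for the density, $E_t$ for its expectation, and

$$\mathscr I_n(t)=E_t\big[(\partial_t^n\ln p_t)^2\big],\qquad\Gamma_n(t)=-\partial_t^n\partial_s^nK(p_t,p_s)\big|_{s=t}.$$

For $n=1$ both quantities equal the Fisher information. In general, $\Gamma_n$ is determined by the divergence alone, whereas $\mathscr I_n$ depends on the model.

THEOREM 4.3. *Each parameter point $\theta_0$ is the center of a ball $V$, of some radius $\varrho$, with the following property. For every $\varepsilon>0$ and all sufficiently large $n$,*

$$\int_I\mathscr I_n(t)\,dt\le4\int_I\Gamma_n(t)\,dt+e^{\varepsilon n^2}\tag{20}$$

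*holds simultaneously for all segments $I\subset V$ of length $\varrho$.*

PROOF. Put $f=p_{\theta_0}$. The function $\ell_\theta=\ln(p_\theta/f)$ is $C^\infty$ into $L^\phi(f)$ near $\theta_0$. On a segment $I$ with endpoint $t_0$, take jointly measurable versions of its derivatives and integrate them. By Fubini's theorem, $\ell_t$ has a version with smooth paths, and

$$\Big\|\sup_I|\ell_t^{(j)}|\Big\|_f\le\|\ell^{(j)}_{t_0}\|_f+\int_I\|\ell_t^{(j+1)}\|_f\,dt .$$

For each $j$, these norms are bounded uniformly over the segments of a small ball $V$. Take $\varrho\le1$ so small that the bound for $j=0$ is at most $1/2$. Then $\sup_Ie^{\ell_t}$ has norm at most $2$ in $L^2(f\cdot\mu)$. This fact and (1) allow us to differentiate $K(p_t,p_s)=E_f[e^{\ell_t}(\ell_t-\ell_s)]$ under the integral sign. We get

$$\partial_s^nK(p_t,p_s)=-E_t\ell_s^{(n)},\qquad\Gamma_n(t)=E_t\big[\ell_t^{(n)}\big(\ell_t^{(n)}+R_n[\ell](t)\big)\big].\tag{21}$$

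Take $N$ and $n\ge n_0$ from Proposition 4.2, and put

$$X=1+\max_{1\le j\le N}\sup_I|\ell_t^{(j)}|.$$

Fix a sample point. Divide $I$ into $\lceil X\rceil$ equal intervals $J$. Their length $\delta$ satisfies $\varrho/(2X)\le\delta\le1/X$. When $J$ is rescaled to $[0,1]$, the path $\ell$ satisfies the hypothesis of Proposition 4.2. Hence

$$\sup_JR_n[\ell]^2\le\frac18\Big(\frac1\delta\int_J(\ell^{(n)})^2+\delta^{-2n}e^{2\varepsilon n^2}\Big).$$

On $J$, the weight $e^\ell$ varies by a factor of at most $e<4$. Multiplying by $\int_Je^\ell$ and summing over $J$, we obtain

$$\int_Ie^\ell R_n[\ell]^2\le\frac12\int_Ie^\ell(\ell^{(n)})^2+\frac12\Big(\frac{2X}\varrho\Big)^{2n}e^{2\varepsilon n^2}\int_Ie^\ell .$$

Now use $u(u+v)\ge(u^2-v^2)/2$, apply $E_f$, and use (21). The result is

$$\int_I\mathscr I_n\le4\int_I\Gamma_n+(2/\varrho)^{2n}e^{2\varepsilon n^2}\int_IE_tX^{2n}\,dt .$$

By (1), $E_tX^{2n}\le2(E_fX^{4n})^{1/2}\le\exp O(n\ln n)$, uniformly in $I$ and $t$. This proves (20) with $3\varepsilon$ in place of $\varepsilon$. □

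## 5. Application to dually flat manifolds.

Let $U$ be a convex open subset of a Euclidean space. Let $\psi\in C^\infty(U)$ have positive definite Hessian. The canonical divergence of the dually flat structure with potential $\psi$ is the Bregman divergence

$$D_\psi(\theta,\theta')=\psi(\theta')-\psi(\theta)-\nabla\psi(\theta)\cdot(\theta'-\theta).$$

Every dually flat manifold has this form locally.

THEOREM 5.1. *Let $\mu$ be atomless. The following are equivalent:*

(a) *$\psi$ is of class $\mathscr Q$.*

(b) *A smooth embedding of $U$ into $\mathscr M_\mu$ realizes $D_\psi$.*

(c) *Each point of $U$ has a neighborhood on which $D_\psi$ is realized by a smooth model on some probability space.*

*The same equivalences hold for the reversed divergence $D_\psi^*(\theta,\theta')=D_\psi(\theta',\theta)$.*

PROOF. Assume (a). When one argument of $D_\psi$ moves along a ray issuing from the other, $D_\psi$ increases strictly. This gives Definition 1.2(a) and (c), and Definition 1.2(b) holds by hypothesis. We check (3). Let $V\subset U$ be compact, and let $\delta>0$ be less than its distance from the complement of $U$.

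For $D_\psi$, the only derivative in $\theta'$ that depends on $\theta$ is the gradient $\nabla\psi(\theta')-\nabla\psi(\theta)$. For $\theta'\in V$ and $|w|=\delta$, the inequality $D_\psi(\theta,\theta'+w)\ge0$ gives

$$\nabla\psi(\theta)\cdot w\le D_\psi(\theta,\theta')+\text{const}.$$

So $D_\psi$ is moderate.

For $D_\psi^*$, the derivatives of positive order in $\theta'$ are affine in $\theta$, with coefficients bounded on $V$. By convexity in $\theta$, there is $c>0$ such that $D_\psi^*(\theta,\theta')\ge c|\theta-\theta'|$ whenever $\theta'\in V$ and $|\theta-\theta'|\ge\delta$. So $D_\psi^*$ is moderate too. In both cases Theorem 3.2 gives (b). Clearly (b) implies (c).

Assume (c), and work on the segments of Theorem 4.3. For either divergence, $\Gamma_n=0$ when $n\ge2$. Moreover, $\partial_s^nK(p_t,p_s)$ at $s=t$ equals $\psi^{(n)}(t)$ for $D_\psi$, and $(n-1)\psi^{(n)}(t)$ for $D_\psi^*$. By (21), $\psi^{(n)}(t)^2\le\mathscr I_n(t)$. Thus (20) gives

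$$\int_I\psi^{(n)}(t)^2\,dt\le e^{\varepsilon n^2}$$

for all large $n$, uniformly in $I$.

Using this for $n$ and $n+1$, we get $\sup_I|\psi^{(n)}|\le\exp o(n^2)$, uniformly in $I$. Each point within $\varrho/2$ of $\theta_0$ is the midpoint of such a segment in every direction. By polarization, mixed derivatives of order $n$ are at most $e^n$ times the largest directional one. Hence $\psi$ is of class $\mathscr Q$ near $\theta_0$. □

EXAMPLE 5.2. On $\mathbb R$, consider

$$\psi_m(\theta)=\theta^2+\sum_{j\ge2}2^{-j^m}\cos(2^j\theta),\qquad m=2,3.$$

Both functions are smooth and have positive second derivative. Translation by a dyadic multiple of $2\pi$ changes the series only by a trigonometric polynomial. So if the series is of class $\mathscr Q$, or analytic, on one interval, then it is so everywhere.

By (4), $\psi_2$ is of class $\mathscr Q$ on no interval. Its Bregman divergence is therefore realized on no interval, by any smooth model. By contrast, $\psi_3$ is of class $\mathscr Q$, and its Bregman divergence is realized on the whole line. Yet $\psi_3$ is nowhere analytic, since its Fourier coefficients do not decay exponentially.

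REMARK 5.3. An infinite-dimensional ambient space is needed for $\psi_3$. Suppose that a smooth curve in a minimal finite-dimensional exponential family realizes $D_\psi$. Let $t(\theta)$ be its natural parameter, assumed to lie in the interior of the natural parameter space, and let $m(\theta)$ be its mean parameter.

The mixed derivative of the divergence gives $m'(\theta)\cdot t'(\theta')=\psi''(\theta)$. Let $W$ be the span of the vectors $m'(\theta)$. Then the component of $t$ in $W$ is affine in $\theta$, and the component of $m$ in $W^\perp$ is constant. These two components form an analytic chart, the mixed parametrization of Barndorff-Nielsen (1978). Hence $t$, $m$ and $\psi$ are analytic.

EXAMPLE 5.4. On the faithful density matrices of a fixed size, the quantum relative entropy $\operatorname{tr}\rho(\ln\rho-\ln\sigma)$ is the reversed Bregman divergence of the analytic potential $\operatorname{tr}\rho\ln\rho$. By Theorem 5.1, there is a smooth embedding $\rho\mapsto p_\rho$ into $\mathscr M_\mu$ that turns it into the classical divergence $K(p_\rho,p_\sigma)$ for all pairs of states at once. The embedding is not asserted to be affine.

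Theorem 3.2 does not describe every divergence of a smooth model. For instance, $(x(\theta)-x(\theta'))^2/2$ comes from a normal location model for any smooth diffeomorphism $x$ of $\mathbb R$, whether or not $x$ is of class $\mathscr Q$. For divergences outside $\mathscr Q$ that are not of Bregman type, we have obtained only the necessary conditions (3) and (20).
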